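# Adaptive Output Consensus of Heterogeneous Nonlinear Multi-agent Systems under Noisy Output Communication: A Percolation Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under output communication, an agent's output is both its regulated variable and its only message. This note quantifies the resulting cost when neighbors' outputs are measured in white noise. The $N$ followers are uncertain strict-feedback systems that know their own states and are connected by a known undirected graph. One of them measures a neutrally stable linear leader. Performance is the coefficient of $\log T$ in the squared tracking error accumulated up to time $T$. Let $e^{-\kappa}\le 1/2$ be the largest edge failure probability at which each follower stays connected to the informed one with probability at least $1/2$. We prove that every causal control law leaves some follower with a coefficient of order at least $\kappa/\log(1+\kappa)$. On graphs of bounded degree, a nonlinear compensator attains this order on average over the followers. Another attains it for every follower, with $\kappa$ replaced by $\kappa+\log\log N$. On vertex-transitive graphs of bounded degree the extra term is unnecessary, and the optimal order is explicit. Linear laws are instead limited by effective resistance. On square tori, for example, the optimal coefficient stays bounded while that of every linear law diverges.

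## I. Introduction

Distributed dynamic compensators are the standard tool for output consensus of heterogeneous nonlinear agents. Most of them send their internal states to neighboring agents. Zhu, Chen and Middleton [2] showed that physical outputs can suffice under small-gain conditions. Li and Wang [1] removed those conditions by a chain of compensators, which leaves each agent free to use an adaptive tracking controller. In their setting outputs are measured exactly, and consensus needs no compensator communication.

Measurement noise puts a price on this saving. An agent can make itself heard only by moving its output, and every such move is a tracking error. This note asks how large the price is and which property of the network determines it.

Consensus with noisy measurements has mainly been studied for linear protocols [3], [4]. In related models, accuracy is governed by effective resistance [5], and linear local feedback loses coherence on low-dimensional lattices [6], [7]. Such results do not limit nonlinear controllers in the present setting, because signalling through a plant can outperform linear control [8], [9]. Information theory has studied relays on chains and trees of Gaussian channels with a prescribed power budget [10], [11]. Here the graph is arbitrary, its links provide feedback, and the power budget is the tracking error itself.

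We show that the relevant quantity is the percolation exponent $\kappa$ defined in (5). The model has an undirected follower graph, one informed follower and a known neutrally stable leader model. Put $g(x)=x/\log(1+x)$. The results are as follows.

- On every connected graph, every causal law has a worst error coefficient of order at least $g(\kappa)$. The law may be nonlinear, time-varying and infinite-dimensional.
- On graphs of bounded degree, the order $g(\kappa)$ is attainable for the average follower, and $g(\kappa+\log\log N)$ for the worst follower. The controllers use the graph and a common clock.
- On vertex-transitive graphs of bounded degree, the optimal order is exactly $g(\kappa)$. It also equals $g(\sum_r 1/V(r))$, where $V(r)$ is the size of a ball of radius $r$.
- The coefficient of a linear law is at least of the order of the effective resistance.

We do not determine whether $\log\log N$ can be removed on every graph of bounded degree.

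Several ingredients are borrowed. The separation into a compensator and a local adaptive controller follows [1]. Tree codes are due to Schulman [13], and the use of such anytime codes in control follows [14]. Lemma 3 is the argument of Easo, Severo and Tassion [15]. We use Littlestone's dimension [16] and the online graph labeling game, as in [17]. The splicing in Theorem 3 is related to changes of measure for channels with noisy feedback [18]. The geometric alternative in Lemma 5 is in the spirit of [19].

Section II formulates the problem and collects four lemmas. Section III constructs the compensator and proves the bounds. Section IV gives an example.

***Notation.*** Logarithms are natural. We write $a\lesssim b$ if $a\le Mb$ with $M$ depending only on the leader's pair $(A,C)$, and $a\asymp b$ if this holds both ways. For a vertex set $U$, $\partial U$ is the set of edges with exactly one end in $U$. The function $g$ is increasing, and $g(Mx)\le Mg(x)$ for $M\ge1$.

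## II. Problem Formulation and Preliminaries

The followers $i\in\mathcal V=\{1,\dots,N\}$, $N\ge3$, are those of [1]:
$$
\begin{aligned}
\dot x_{i,l}&=x_{i,l+1}+\psi_{i,l}(x_{i,1},\dots,x_{i,l})^T\theta_i,\quad l<r_i,\\
\dot x_{i,r_i}&=u_i+\psi_{i,r_i}(x_i)^T\theta_i,\qquad y_i=x_{i,1}.
\end{aligned}\tag{1}
$$
The $\psi_{i,l}$ are known and smooth, and the $\theta_i$ are unknown. The leader is
$$\dot x_0=Ax_0,\qquad y_0=Cx_0,\qquad x_0(0)=v\in\mathbb R^\nu,\tag{2}$$
with $v$ unknown. The tracking errors are $e_i=y_i-y_0$.

**Assumption 1.** The pair $(A,C)$ is known and observable. The eigenvalues of $A$ are semi-simple and lie on the imaginary axis.

**Assumption 2.** The follower graph $\mathcal G=(\mathcal V,\mathcal E)$ is fixed, known, connected and undirected, with maximum degree $\Delta$. Only follower 1 measures the leader.

Write $y_0=\phi^Tv$ with $\phi(t)=(Ce^{At})^T$. The matrix $\phi\phi^T$ is a trigonometric polynomial with positive definite mean. After a change of the leader's coordinates,
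$$\Gamma(s,t):=\int_s^t\phi\phi^T\,d\tau=(t-s)I+O(1).$$

A *link* is an ordered pair $(i,j)$ with $\{i,j\}\in\mathcal E$, or the pair $(1,0)$. On each link, follower $i$ records
$$dY_{ij}=y_j\,dt+dW_{ij},\tag{3}$$
where the $W_{ij}$ are independent standard Brownian motions. Any other common noise intensity reduces to this one by scaling. Let $Y_i=(Y_{ij})_j$.

A control law is *admissible* if the following conditions hold.

1. Each $u_i$ is a causal measurable function of $x_i$ and $Y_i$. For fixed $\theta_i$ and $x_i(0)$, it makes $y_i$ a causal function of $Y_i$.
2. Equations (3) have a global strong solution, which is a causal function of $Y_{10}$ and the noises $W_{ij}$, $j\ge1$. This solution is pathwise unique up to every stopping time.

As in self-tuning control [20], the accumulated error of a good law is logarithmic. Its coefficient is
$$J_i=\limsup_{T\to\infty}\frac1{\log T}\int_0^Te_i^2\,dt.\tag{4}$$
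A law *achieves* $(c_1,\dots,c_N)$ if $J_i\le c_i$ almost surely for all $i$, all parameters and all initial conditions.

**Problem 1.** Determine the infimum $c^*$ of $\max_ic_i$ over admissible laws. We also consider the infimum $\bar c^*$ of $N^{-1}\sum_ic_i$.

To describe the answer, delete each edge of $\mathcal G$ independently with probability $q$, and write $i\leftrightarrow j$ if $i$ and $j$ remain connected. Define
$$q_*=\max\{q\le\tfrac12:\ \mathbb P_q(i\leftrightarrow1)\ge\tfrac12\text{ for all }i\},\qquad\kappa=\log(1/q_*).\tag{5}$$
In particular, $\kappa\ge\log2$.

**Lemma 1** ([12, Ch. 4]; see also [1, Sec. III]). *System (1) has a smooth adaptive controller, driven by $x_i$ and by a smooth reference $\hat y_i$ with its first $r_i$ derivatives, for which solutions are global and $y_i-\hat y_i\in\mathcal L_2$. If the reference and these derivatives are bounded, then $x_i$, $u_i$ and the estimate $\hat\theta_i$ are bounded, and $y_i-\hat y_i\to0$.*

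The first assertion needs no bound on the reference. The tuning-function Lyapunov identity bounds $\hat\theta_i$ and puts the backstepping errors in $\mathcal L_2\cap\mathcal L_\infty$. The state $x_i$ is a continuous function of these and of the reference derivatives.

**Lemma 2** (tree codes [13]). *For every $D\ge2$ there are $Q\le128D^2$ and a causal encoding of sequences over $D$ letters into sequences over $Q$ symbols with the following property. If two sequences first differ at position $k-a+1$, their encodings differ in at least $a/2$ of the positions $k-a+1,\dots,k$.*

**Proof.** Take a prime $Q\in(64D^2,128D^2]$ and independent uniform $\gamma_j\in\mathbb Z_Q$. Encode $(m_j)$ by $\sigma_k=\sum_{j\le k}\gamma_{k-j}m_j \bmod Q$. There are at most $(2D)^a$ difference sequences of length $a$ with nonzero first entry. Each has an encoding uniform on $\mathbb Z_Q^a$. The property therefore fails with probability at most $\sum_{a\ge1}(4D/\sqrt Q)^a<1$. ∎

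Call a nonempty set $U\subset\mathcal V\setminus\{1\}$ a *bond* if $U$ and its complement both induce connected subgraphs. Let $\mathcal B_i$ be the family of bonds containing $i$. Their boundaries are exactly the minimal edge sets separating $i$ from 1.

**Lemma 3** (after [15]). *For every $i\ne1$, $\sum_{U\in\mathcal B_i}e^{-16\kappa|\partial U|}\le1/2$.*

**Proof.** Take $q=q_*$ and $U\in\mathcal B_i$. Let $n=|\partial U|$, and let $L$ be the set of ends in $U$ of edges of $\partial U$. Consider connections inside $U$ only. Every vertex of $U$ is connected to $L$ with probability at least $1/2$.

Start with $X=\{i\}$. While some $x\in U$ has $\mathbb P(x\leftrightarrow X)<1/4$, choose such an $x$ adjacent to a vertex of $U$ without this property, and add it to $X$. By Harris's inequality, it is connected to the previous $X$ with probability at least $1/8$.

Each added vertex is connected to $L$, but not to the previous $X$, with probability at least $1/4$. At most $n$ of these events occur together, so at most $4n$ vertices are added. By Harris's inequality again, all of $L$ is connected to $i$ with probability at least $8^{-4n}4^{-n}=2^{-14n}$.

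Independently, all of $\partial U$ is deleted with probability $q^n$. When both events occur, $\mathcal V\setminus U$ is the component of 1 in $\mathcal G$ with the cluster of $i$ removed. The combined events for different $U$ are thus disjoint, and $\sum_U(2^{-14}q)^{|\partial U|}\le1$. Finally, $e^{-16\kappa}\le2^{-15}q$. ∎

For a family $\mathcal F$ of vertex sets, the *Littlestone dimension* $\dim\mathcal F$ is the largest depth of a complete binary tree of questions "is $x\in U$?" in which every sequence of answers is realized by some $U\in\mathcal F$. Set $\dim\emptyset=-1$. If $\mathcal F$ is nonempty, one of the two answers to any question leaves a family of smaller dimension.

**Lemma 4.** *Let $\mathcal F_n=\{U\subset\mathcal V\setminus\{1\}:|\partial U|\le n\}$.*

*(a) If $\dim\mathcal F_n\le\alpha n$ for all $n\ge1$, then $\kappa\le(\alpha+2)\log3$.*

*(b) Suppose that vertices are presented in any order. For each, one guesses whether it lies in an unknown $U\subset\mathcal V\setminus\{1\}$ and is then told the answer. Some deterministic rule makes at most $56\kappa|\partial U|$ mistakes.*

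**Proof.** (a) Let $\mathcal F\subset\mathcal B_i$ be a nonempty family with boundaries of size $n$, and let $K$ be the set of edges common to these boundaries. We show by induction on the exponent that
$$|\mathcal F|\le3^{\dim\mathcal F+n-|K|}.$$
Let $S$ consist of the vertices for which "yes" leaves at least as large a dimension as "no". Then $i\in S$ and $1\notin S$. If $\partial S\subset K$, minimality gives $\partial U=K$ for all $U\in\mathcal F$, so $|\mathcal F|=1$.

Otherwise, choose $\{x,y\}\in\partial S\setminus K$. Each $U$ disagrees with $S$ at $x$, disagrees at $y$, or agrees at both. The first two subfamilies have smaller dimension, and the third has more common edges. This completes the induction.

Hence $\mathcal B_i$ has at most $3^{(\alpha+1)n}$ members with boundary size $n$. For $q=3^{-\alpha-2}$, follower $i$ is disconnected from 1 with probability at most $\sum_{n\ge1}3^{-n}=1/2$.

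(b) Keep a pool of weighted sets, initially $\emptyset$ with weight one, and guess by weighted majority. After a mistake at $x$, replace each set $S$ that was wrong by all sets $S\triangle B$, $B\in\mathcal B_x$, multiplying its weight by $e^{-16\kappa|\partial B|}$. By Lemma 3, the total weight is multiplied by at most $3/4$.

Every edge cut is a disjoint union of minimal cuts, so $U=U_1\triangle\cdots\triangle U_k$ for bonds whose boundaries partition $\partial U$. If a symmetric difference of some of these bonds is wrong at $x$, then $x$ lies in an unused one. The pool therefore always contains a set of weight at least $e^{-16\kappa|\partial U|}$. Since $16/\log(4/3)<56$, the bound follows. ∎

## III. Main Results

Assumptions 1 and 2 hold throughout.

### A. A signalling dynamic compensator

A *plan* is a vector $a\in[0,\infty)^{\mathcal E}$ such that each follower is joined to follower 1 by a path with $\sum_e e^{-a_e}\le1$. For a finite list of plans, the *load* $\lambda_j$ of follower $j$ is the average of $\sum_{e\ni j}a_e$ over the list.

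Fix such a list and $\Lambda=4^b$, with $b\ge1$ an integer. Epoch $k\ge1$ starts at $t_k=\Lambda^k$, and the epochs use the plans cyclically.

Estimates are described by nodes of an auxiliary graph. Its node $(n,z)\in\mathbb Z\times\mathbb Z^\nu$ has position $2^{-n}z$, and is adjacent to $(n+1,z')$ when $\|z'-2z\|_\infty\le1$. Its degree is less than $2\cdot3^\nu$. We use two facts.

- **(F1)** A node within $l$ steps of $(n,z)$ has position within $2^{l-n}$ of $2^{-n}z$ in the maximum norm. Indeed, step $j$ changes the position by at most $2^{j-1-n}$.
- **(F2)** The distance from $(n,z)$ to $(n,z')$ is at most $2+2\log_2(1+\|z-z'\|_\infty)$. Indeed, passing to level $n-1$ and rounding toward each other at least halves the difference.

Let $B=b+b_0$, where the integer $b_0\lesssim1$ is fixed below. Apply Lemma 2 with $D=(2\cdot3^\nu)^B$, and put
$$p=2^{-80B-15},\qquad\gamma=\log(Q^2/p)\lesssim\log\Lambda.$$

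***Step 1: estimation.*** At time $t_k$, follower 1 computes
$$\bar v_k=\Gamma(t_k/2,t_k)^{-1}\int_{t_k/2}^{t_k}\phi\,dY_{10}.$$
It keeps a pointer, initially $(0,0)$. It moves the pointer $B$ steps along a shortest path toward $(bk,\lfloor2^{bk}\bar v_k\rfloor)$, stopping on arrival. The move is one of $D$ letters, with unused step labels meaning "stay". The tree code gives the next symbol $\sigma_k$.

***Step 2: relaying.*** Let $a$ be the current plan. Take a shortest-path tree rooted at 1 for the lengths $e^{-a_e}$, and divide $[t_k,2t_k]$ into $N$ equal slots.

In each slot choose $Q$ orthonormal pulses $\chi_\sigma$ orthogonal to all components of $\phi$. Take them from the rescaling to that slot of one fixed $(Q+\nu)$-dimensional subspace of $C_c^\infty(0,1)$. The pulses and each of their derivatives then tend uniformly to zero as $k\to\infty$.

A follower $j$ at depth $h$ sends its symbol $\sigma$ in slot $h+1$, by adding $\sqrt{E_j}\chi_\sigma$ to its reference. The energy is
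$$E_j=8\Big(\sum_{e\ni j}a_e+\gamma\Big)+2.\tag{6}$$
Each child $i$ adopts the symbol that maximizes $\int\chi_\sigma\,dY_{ij}$.

***Step 3: tracking.*** At time $2t_k$, follower $i$ finds a sequence of $k$ moves whose encoding is nearest, in Hamming distance, to its $k$ symbols. Let $\eta_{i,k}$ be the position reached by these moves, with $\eta_{i,0}=0$.

The signal $\eta_i(t)$ passes from $\eta_{i,k-1}$ to $\eta_{i,k}$ on $[2t_k,3t_k]$ along a rescaled fixed smooth step, and is otherwise constant. Follower $i$ applies Lemma 1 to
$$\hat y_i=\phi^T\eta_i+\text{its pulses}.\tag{7}$$
Each piece of each reference is determined before that piece begins. Hence the law is admissible.

**Theorem 1.** *Under this law, for all parameters and initial conditions, almost surely $x_i$, $u_i$ and $\hat\theta_i$ are bounded, $e_i\to0$, and*
$$J_i\lesssim\frac{\lambda_i+\Lambda}{\log\Lambda},\qquad i=1,\dots,N.\tag{8}$$

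**Proof.** *Symbol errors.* The term $\phi^T\eta_j$ is orthogonal to the pulses. By Lemma 1, after some random epoch $k_0$ every $y_j-\hat y_j$ has $\mathcal L_2$ norm at most $1/2$ on each slot.

After $k_0$, a child $l$ can misread its parent $j$ only if two of the independent standard Gaussian variables $\int\chi_\sigma\,dW_{lj}$ differ by at least $\sqrt{E_j}-1$. By (6), this is at least $2\sqrt{a_{\{l,j\}}+\gamma}$. The event therefore has probability at most $Q^2e^{-\gamma-a_{\{l,j\}}}$.

Fix $i$, and let $F_k$ be the union of these events along its tree path in epoch $k$. The $F_k$ depend only on the noise, are independent, and satisfy $\mathbb P(F_k)\le p$.

Let $\alpha_k$ count the moves from the first wrongly decoded one through move $k$, with $\alpha_k=0$ if all are correct. By Lemma 2, at least $\alpha_k/4$ of the last $\alpha_k$ symbols are wrong. For $k\ge21k_0$, at least $\alpha_k/5$ of the corresponding events $F_j$ occur. Hence
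$$256^{B\alpha_k}\le1+\sum_{a=1}^k256^{Ba}\,\mathbf1\{\text{at least }a/5\text{ of }F_{k-a+1},\dots,F_k\text{ occur}\}.\tag{9}$$
The term with index $a$ has $L^2(\mathbb P)$ norm at most $256^{Ba}(2^ap^{a/5})^{1/2}=2^{-a}$.

*The pointer.* Let $l_k$ and $h_k$ be the distances from $(bk,\lfloor2^{bk}v\rfloor)$ to the pointer and to its target, respectively. The $h_k$ are independent. The error $\bar v_k-v$ is Gaussian with covariance $\lesssim I/t_k$. By (F2), $256^{h_k}$ has $L^2(\mathbb P)$ norm at most some $M_0\lesssim1$.

Choose $b_0$ with $16^{-b_0}M_0\le1/2$. The triangle inequality gives $l_k\le2h_k+\max(l_{k-1}-b_0,0)$. Thus
$$16^{l_k}\le\sum_{a=0}^{k-1}16^{-ab_0}\prod_{j=k-a}^k256^{h_j}+16^{l_0-kb_0}\prod_{j=1}^k256^{h_j}.\tag{10}$$
The last term has summable expectations, so it tends to zero almost surely.

*Accumulated error.* By (F1),
$$X_k:=t_k\|\eta_{i,k}-v\|^2\lesssim4^{l_k+2B\alpha_k}\le16^{l_k}+256^{B\alpha_k}.$$
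By (9) and (10), eventually $X_k\lesssim1+\sum_aX_{k,a}$. Here $X_{k,a}\ge0$ depends only on the noise used in epochs $k-a,\dots,k$, and has $L^2(\mathbb P)$ norm $\lesssim2^{-a}$.

For fixed $a$, the variance of $\sum_{k\le K}X_{k,a}$ is $\lesssim K(2a+1)4^{-a}$. The double sum therefore has mean $\lesssim K$ and standard deviation $\lesssim\sqrt K$. Chebyshev's inequality, Borel–Cantelli along squares, and monotonicity give
$$\limsup_{K\to\infty}K^{-1}\sum_{k\le K}X_k\lesssim1\quad\text{almost surely}.$$

In particular $\eta_i\to v$. The references and their derivatives are bounded, so Lemma 1 gives boundedness and $e_i\to0$. Finally,
$$\int_{t_k}^{t_{k+1}}(\hat y_i-y_0)^2\,dt\lesssim E_i+\Lambda(X_{k-1}+X_k).$$
Summing over epochs and using $y_i-\hat y_i\in\mathcal L_2$ proves (8). ∎

**Remark 1.** Suppose that the pulses could be sent on separate links with the same noise. The term $\lambda_i$ would disappear from (8), and the transmitted power would tend to zero. With compensator communication, the coefficient is therefore bounded over all connected graphs. Any growth of $c^*$ is a cost of output communication.

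### B. Design of the pulse energies

Give the edges positive weights $w_e$, with total $|w|$ and path metric $d$. Let $\mathcal P(\rho)$ be the largest number of vertices at distance at least $\rho$ from each other and from vertex 1. The following lemma turns percolation into a metric property.

**Lemma 5.** *For all positive weights, $\Sigma(w):=\sum_{\rho\in2^{\mathbb Z}}\rho\,\mathcal P(\rho)\lesssim\kappa|w|$.*

**Proof.** Let $f=d(1,\cdot)$, and let $\rho_0\ge\max f$ be a power of four. A *band* of width $\rho\in4^{\mathbb Z}$ is an interval $(j\rho,(j+1)\rho]\subset(0,\rho_0]$ with $j$ an integer. A *cell* is a band together with a component of the subgraph induced by the vertices whose $f$-value lies in it. A cell is *rich* if one of its vertices has its $f$-value in the middle half of the band.

***Step 1: the rich cells have total width $\lesssim\kappa|w|$.*** Let every cell independently choose one of its four sub-bands uniformly. Call a cell *active* if all its ancestors chose the bands leading to it. A cell of width $\rho$ is active with probability $\rho/\rho_0$.

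For $x\ne1$, consider the widest cell containing $x$ whose chosen band misses $f(x)$. Put $x$ in a random set $U$ if that band lies below $f(x)$.

Adjacent vertices share their cells until their values fall in different bands. From then on, at most one of them lies in an active cell. Both are thus compared with a single uniform threshold in $(0,\rho_0]$. It follows that $\mathbb P(e\in\partial U)\le w_e/\rho_0$, so $\mathbb E|\partial U|\le|w|/\rho_0$.

Now examine all cells by decreasing width. If a rich cell contains no marked vertex, mark one of its middle vertices and call the cell *fresh*. This procedure is deterministic. A vertex marked at width $\rho$ lies in narrower cells of total width $\rho/3$. Hence the total width of rich cells is at most $4/3$ times that of fresh cells.

Present the marked vertices of the active fresh cells, in the same order, to the rule of Lemma 4(b). For a given fresh cell, condition on all choices outside it and its descendants. This determines whether it is active. It also determines all earlier questions and answers, because no earlier marked vertex lies in the cell.

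If the cell is active, its marked vertex lies in $U$ with conditional probability in $[1/4,3/4]$. The rule then errs with probability at least $1/4$. Therefore
$$\sum_{\text{fresh cells}}\frac{\rho}{4\rho_0}\le56\kappa\frac{|w|}{\rho_0}.$$

***Step 2: comparison of scales.*** Fix a power of four $K$ so large that $\sum_{j\le K/60}\lfloor K/(60j)\rfloor\ge2K$. Let $\rho\in K^{\mathbb Z}$ and $R=K\rho$. Take a set attaining $\mathcal P(R)$. For each member $x$, let $O_x$ be the open ball of radius $R/2$ about it. These balls are disjoint. We claim that one of the following holds:

1. an edge with an end in $O_x$ has weight greater than $\rho/4$;
2. $O_x$ contains a rich cell of width $\rho$;
3. there are $2K$ vertices within $R/3$ of $x$, at mutual distances at least $\rho$.

Suppose that the first two fail. Along a shortest path from $x$ to 1, $f$ initially decreases in steps of at most $\rho/4$. Within distance $\rho$, the path therefore meets a rich cell of width $\rho$. That cell contains a path leaving $O_x$, along which $d(x,\cdot)$ changes in steps of at most $\rho/4$.

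For $1\le j\le K/60$ and $1\le l\le K/(60j)$, choose a vertex on this path whose distance from $x$ is within $\rho/4$ of $9jl\rho$. From it, follow a shortest path toward 1 for a distance in $[3j\rho,3j\rho+\rho/4]$.

All endpoints lie within $R/3$ of $x$. Endpoints with the same $j$ are at least $3j\rho-\rho$ apart. Endpoints with different $j$ have $f$-values differing by more than $\rho$, since the starting vertices share a band. This gives the third alternative.

Counting the three cases yields
$$\mathcal P(K\rho)\le2\,\#\{e:w_e>\rho/4\}+\#\{\text{rich cells of width }\rho\}+\frac{\mathcal P(\rho)}{2K}.$$
Multiply by $K\rho$ and sum over $\rho\in K^{\mathbb Z}$. The left side is finite, and the last term sums to half of it. The other terms sum to $\lesssim\kappa|w|$ by Step 1. Monotonicity of $\mathcal P$ extends the bound to all dyadic $\rho$. ∎

**Theorem 2.** *(a) There is a plan in which any two followers are joined by a path with $\sum e^{-a_e}\le1$, and*
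$$\sum_ea_e\lesssim|\mathcal E|+\Sigma(\mathbf1)\lesssim\kappa|\mathcal E|.$$

*(b) There is a finite list of plans over which the average of $a_e$ is $\lesssim\kappa+\log\log N$ for every edge $e$.*

**Proof.** Fix positive weights $w$. For $r>0$ put
$$\ell_r(e)=w_e\log(1+r/w_e),$$
and let $d_r$ be the corresponding path metric. These lengths increase with $r$, and
$$\frac{rw_e}{r+w_e}\le\ell_r(e)\le\sqrt{rw_e}.\tag{11}$$

***Step 1: construction.*** Let $r$ run downward through powers of two, from the least one above $4|\mathcal E||w|$ to the greatest one not exceeding $\min w_e$. We grow a vertex set $S$, initially $\{1\}$. Before stage $r$, every vertex will be at $d_r$-distance less than $r$ from $S$. At the first stage this follows from (11).

Choose a maximal set $X_r$ of vertices at $d_r$-distance at least $r/2$ from each other and from $S$. The balls $O_x=\{y:d_r(x,y)<r/4\}$, $x\in X_r$, are disjoint and avoid $S$. For each $x\in X_r$ select two paths:

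- a $d_r$-shortest path from $x$ to $S$;
- the longest initial piece $P_x$, of $\ell_r$-length less than $r/4$, of a $d$-shortest path from $x$ to the complement of $O_x$.

Then add the vertices of all these paths to $S$. Maximality of $X_r$ gives the required property for the next stage. At the last stage every edge has $\ell_r(e)\ge r\log2>r/2$, so finally $S=\mathcal V$.

An edge is selected in at most one stage. Give an edge selected at stage $r$ the value $a_e^0=\log(1+r/w_e)$, and give the others zero. Each vertex added at stage $r$ reaches the previous $S$ along selected edges of total $\ell_r$-length at most $5r/4$. By (11), every vertex thus has a path to 1 on which
$$\sum_{e\text{ of stage }r}e^{-a_e^0}\le\tfrac54\quad\text{for each }r.\tag{12}$$

***Step 2: cost.*** We show that
$$\sum_ew_ea_e^0\le\tfrac54\sum_r r|X_r|\lesssim|w|+\Sigma(w).\tag{13}$$
The first inequality follows from the construction. For the second, note that the paths $P_x$ from all stages are vertex-disjoint.

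Suppose first that $\ell_r(P_x)<r/8$. The next edge $e$ on the $d$-shortest path has $\ell_r(e)>r/8$, so $r<64w_e$ by (11). Each edge arises this way at most twice. These vertices contribute at most $128|w|$ to $\sum_r r|X_r|$.

For the remaining $x$, let $s_e$ be the weight of the part of $P_x$ from the start of $e$ to the end of $P_x$. Since $s_e\ge w_e$,
$$
\begin{aligned}
r/8&\le\sum_{e\in P_x}w_e\log\frac{s_e}{w_e}+\sum_{e\in P_x}w_e\log\Big(1+\frac r{s_e}\Big)\\
&\le\sum_{e\in P_x}w_e\log\frac{s_e}{w_e}+\int_0^{w(P_x)}\sqrt{r/s}\,ds.
\end{aligned}
$$
The integral is at most $r/16+16w(P_x)$. Hence
$$r\lesssim w(P_x)+\sum_{\rho\in2^{\mathbb Z}}m_x(\rho),\tag{14}$$
where $m_x(\rho)$ is the total weight of the edges of $P_x$ with $w_e\le\rho\le s_e$.

The path $P_x$ is $d$-shortest. Choosing greedily among the starting vertices of those edges gives at least $m_x(\rho)/(2\rho)$ vertices at mutual distances at least $\rho$. Each is at distance at least $\rho$ from the complement of $O_x$. That complement contains vertex 1 and all other paths $P_y$ from the same or earlier stages. Therefore $\sum_xm_x(\rho)\le2\rho\mathcal P(\rho)$, and summing (14) proves (13).

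***Step 3: the plans.*** For (a), take $w=\mathbf1$ and $a_e=2a_e^0+\log4$. By (12), the path from any vertex to 1 has
$$\sum e^{-a_e}\le\frac5{16}\sum_{j\ge0}\frac1{1+2^j}<\frac12.$$
Now (13) and Lemma 5 give (a).

For (b), let $\omega$ be any probability vector on $\mathcal E$, and take $w_e=\omega_e+1/|\mathcal E|$. The number $n_s$ of stages is $\lesssim\log N$. By (12), $a_e=a_e^0+\log(2n_s)$ is a plan. By (13) and Lemma 5, $\sum_e\omega_ea_e\le\Theta$ for some $\Theta\lesssim\kappa+\log\log N$ independent of $\omega$.

The convex hull of all plans must meet $\{a:\max_ea_e<2\Theta\}$. Otherwise a separating hyperplane would give a probability vector $\omega$ with $\sum\omega_ea_e\ge2\Theta$ for every plan. A point of the intersection can be taken to be a rational convex combination of plans. This is the required list. ∎

### C. A lower bound for all control laws

The idea is to run the network twice and splice the two runs along a set $U$. The splice changes the noise only on $\partial U$, yet the outputs reveal $U$. Accurate tracking therefore limits how many different cuts the graph can have.

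**Theorem 3.** *For every graph satisfying Assumption 2, of any degree, $c^*\gtrsim g(\kappa)$. This holds even if all $\theta_i$ and $x_i(0)$, $i\ge1$, are known.*

**Proof.** Let a law achieve a worst coefficient less than $c_1$, and let $c>c_1$. Give $v$ the distribution $\mathcal N(0,I)$.

***Step 1: a typical window.*** Fix a power of two $\Lambda\ge2$. Let $k$ be independent of everything else and uniform on the integers in $[\sqrt K,K]$. Put $s=2^k$ and $T=2^K\Lambda$. All $o(1)$ terms refer to $K\to\infty$. The event
$$\mathcal A=\Big\{\int_0^Te_i^2\,dt\le c_1\log T\text{ for all }i\Big\}$$
has probability $1-o(1)$. Define
$$\hat v_i=\Gamma(\Lambda s/2,\Lambda s)^{-1}\int_{\Lambda s/2}^{\Lambda s}\phi\,y_i\,dt.$$
Each time lies in at most $\log_2\Lambda$ of the windows $[s,\Lambda s)$, and in at most one interval $[\Lambda s/2,\Lambda s)$. Averaging over $k$ and using Bessel's inequality gives, for large $K$,
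$$\mathbb E\Big[\mathbf1_{\mathcal A}\int_s^{\Lambda s}e_i^2\,dt\Big]\le c\log\Lambda,\qquad\mathbb E\big[\mathbf1_{\mathcal A}\,s\|\hat v_i-v\|^2\big]\le\frac{2c}\Lambda.\tag{15}$$

The records depend on $v$ only through $Y_{10}$. Given all records up to time $t$, the vector $v$ is therefore Gaussian with covariance $(I+\Gamma(0,t))^{-1}$. In particular, $\Lambda s\|\hat v_i-v\|^2\ge1/4$ with probability at least $0.6$ for large $K$. By (15), $c\ge1/20$. We now fix $\delta=1/25$ and choose $\Lambda\in[c/\delta^3,2c/\delta^3)$.

Let $Z$ consist of $k$ and all records up to time $s$. Take two copies of the experiment that are conditionally independent given $Z$, and mark the second by primes. Then $\sqrt s(v-v')$ is conditionally centered Gaussian with covariance $(2+o(1))I$. Writing $y_j-y_j'=e_j-e_j'+\phi^T(v-v')$, we obtain
$$\mathbb E\Big[\mathbf1_{\mathcal A\cap\mathcal A'}\int_s^{\Lambda s}(y_j-y_j')^2\,dt\Big]\le E:=6c\log\Lambda+6\nu\Lambda\lesssim c\log(2+c).\tag{16}$$

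***Step 2: splicing.*** Fix $U\in\mathcal F_n$. Give follower $i$ the record $\tilde Y_i=Y_i'$ if $i\in U$, and $\tilde Y_i=Y_i$ otherwise. Define $\tilde y_i$ and $\tilde W_{ij}$ by the same choice according to $i$. Then $\tilde y_i$ is the output that follower $i$ produces from $\tilde Y_i$. With $\tilde y_0=y_0$,
$$d\tilde Y_{ij}=\tilde y_j\,dt+\beta_{ij}\,dt+d\tilde W_{ij}.$$
Here $\beta_{ij}=0$ unless $t\ge s$ and $\{i,j\}\in\partial U$, in which case $|\beta_{ij}|=|y_j-y_j'|$.

Set $\beta$ to zero once $\sum_{ij}\int\beta_{ij}^2\,dt$ reaches $2nE/\delta$, and let $\hat W=\tilde W+\int\beta\,dt$. By (16), this cutoff occurs in the window with probability at most $\delta+o(1)$.

Given $(Z,v,v')$, the increments of $\tilde W$ after $s$ are Brownian. By Girsanov's theorem, the relative entropy of $\hat W$ on the window with respect to Wiener measure is at most $nE/\delta$. Also, $\hat W$ is Brownian under an equivalent measure. By pathwise uniqueness, the closed loop driven by $v$ and $\hat W$ coincides with the spliced run until the cutoff.

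An observer who knows $\mathcal D=(Z,v,v',\hat W)$ can solve this closed loop and compute each $\hat v_i$. Let it guess that $i\in U$ when $\hat v_i$ is closer to $v'$ than to $v$. A wrong guess requires one of three events:

- the cutoff occurs;
- $\sqrt s\|v-v'\|\le2\delta$;
- the estimate in the copy assigned to $i$ has error at least $\delta/\sqrt s$.

Their probabilities are at most $\delta$, $2\delta$ and $2\delta$, up to $o(1)$. For large $K$, the guess is therefore wrong with probability at most $1/4$, uniformly in $i$ and $U$.

***Step 3: counting.*** Take a question tree of depth $m=\dim\mathcal F_n$. Choose its answers $\xi_1,\dots,\xi_m$ by independent fair coins, and let $U$ realize them. The earlier answers determine the next question. Fano's inequality bounds the entropy of $\xi_j$, given $\mathcal D$ and $\xi_1,\dots,\xi_{j-1}$, by the binary entropy $h_2(1/4)$. Thus
$$m\big(\log2-h_2(1/4)\big)\le I(\xi;\mathcal D)\le nE/\delta.$$
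The second inequality is the relative entropy bound of Step 2, since $\xi$ is independent of $(Z,v,v')$.

It follows that $\dim\mathcal F_n\le200En$ for every $n\ge1$. Lemma 4(a) gives $\kappa\lesssim c\log(2+c)$. Since $c\ge1/20$, this implies $g(\kappa)\lesssim c$. ∎

### D. Optimal performance

**Theorem 4.** *Under Assumptions 1 and 2,*
$$g(\kappa)\lesssim c^*\lesssim\Delta\,g(\kappa+\log\log N),\qquad\bar c^*\lesssim\Delta\,g(\kappa).\tag{17}$$
*If $\mathcal G$ is vertex-transitive, let $V(r)$ be the number of vertices within $r$ edges of a given vertex. Then, with constants depending only on $(A,C)$ and $\Delta$,*
$$c^*\asymp g(\kappa)\asymp g(H),\qquad H=\sum_{r=0}^{\operatorname{diam}\mathcal G}\frac1{V(r)}.\tag{18}$$
*Each upper bound is attained by a law under which, almost surely, $x_i$, $u_i$ and $\hat\theta_i$ are bounded and $y_i-y_0\to0$.*

**Proof.** The lower bound is Theorem 3. The list in Theorem 2(b) has all loads $\lesssim\Delta(\kappa+\log\log N)$. The plan in Theorem 2(a) has mean load $\lesssim\Delta\kappa$. Apply Theorem 1 with $\Lambda\asymp\kappa+\log\log N$ and $\Lambda\asymp\kappa$, respectively. This proves (17).

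Now let $\mathcal G$ be vertex-transitive, with unit weights. For $\rho\le1$ we have $\mathcal P(\rho)=N-1$. For dyadic $\rho$ with $2\le\rho\le\operatorname{diam}\mathcal G$, covering and packing give
$$\frac N{2V(\rho)}\le\mathcal P(\rho)\le\frac N{V(\rho/2-1)}.$$
Hence $\Sigma(\mathbf1)\asymp NH$, and Lemma 5 gives $H\lesssim\Delta\kappa$.

Every image of the plan of Theorem 2(a) under an automorphism is again a plan. In the list of all these images, the followers have equal loads, each $\lesssim\Delta+H$. Theorems 1 and 3 now give
$$c^*\lesssim\Delta\,g(H)\lesssim\Delta^2g(\kappa)\lesssim\Delta^2c^*,$$
which is (18). ∎

**Remark 2.** Consider a family of graphs of bounded degree. A bounded worst coefficient requires $\inf q_*>0$, and this condition suffices for a bounded average coefficient. For vertex-transitive families, it is necessary and sufficient for a bounded worst coefficient. Without symmetry, (17) determines the order of $c^*$ whenever $\kappa\ge\log\log N$.

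For comparison, call a law *linear* if its outputs have the form
$$y_i(t)=y_i^0(t)+\sum_j\int_0^tk_{ij}(t,\tau)\,dY_{ij}(\tau)$$
with deterministic, locally bounded $y_i^0$ and $k_{ij}$. This includes linear compensators of any order with time-varying gains and exact local tracking. Let $R_i$ be the effective resistance between 1 and $i$ when each edge of $\mathcal G$ has unit resistance.

**Theorem 5.** *If a linear law achieves a finite vector $(c_1,\dots,c_N)$, then $c_i\ge\nu(1+R_i/2)$ for every $i$.*

**Proof.** The errors are Gaussian, so $I_T=\int_0^Te_i^2\,dt$ satisfies $\mathbb EI_T^2\le3(\mathbb EI_T)^2$. For $c>c_i$, the Cauchy–Schwarz inequality gives
$$\mathbb EI_T\le c\log T+\sqrt{3\,\mathbb P(I_T>c\log T)}\;\mathbb EI_T.$$
Hence $\mathbb EI_T\le(c_i+o(1))\log T$.

Let $\mu_j(t)^Tv$ be the part of $\mathbb Ey_j(t)$ that is linear in $v$, with $\mu_0=\phi$. Applying the last bound to $v=0$ and to the unit vectors gives $\int_0^t\|\mu_j-\phi\|^2\,d\tau=O(\log t)$. Thus $\int_0^t\mu_j\mu_j^T\,d\tau=tI+o(t)$.

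Regard each link as a unit resistor. The resistance between the leader and $i$ is $R=1+R_i/2$. Choose potentials with $\pi_0=0$, $\pi_i=1$ and $\sum_{(l,j)}(\pi_l-\pi_j)^2=1/R$.

For $z\in\mathbb R^\nu$, add the drift $(\pi_l-\pi_j)\mu_j^Tz$ to each $W_{lj}$. By linearity and uniqueness, each $y_l$ changes by $\pi_l\mu_l^Tz$. The total drift energy up to time $t$ is $(1+o(1))t\|z\|^2/R$, uniformly in $z$. Taking $z=\mu_i(t)$ and using Cauchy–Schwarz yields
$$\operatorname{Var}y_i(t)\ge(1-o(1))R\|\mu_i(t)\|^2/t.$$
Since $\int_0^t\|\mu_i\|^2\,d\tau\sim\nu t$, integration by parts gives $\mathbb EI_T\ge(\nu R-o(1))\log T$. ∎

**Remark 3.** Theorem 4 describes an asymptotic limit, and its constants are large. The compensator stores $O(\log t)$ symbols at time $t$. Unlike the law in [1], it reads each neighbor's output separately and uses a common clock. Theorem 3 allows all these resources.

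## IV. An Illustrative Example

Place agents of the form (1) on the torus $\mathbb Z_n\times\mathbb Z_m$, with $3\le m\le n$ and nearest-neighbor edges. Up to the diameter, which is of order $n$, we have $V(r)\asymp(r+1)\min(r+1,m)$. Hence $H\asymp1+(\log n)/m$, and Theorem 4 gives
$$c^*\asymp g\Big(1+\frac{\log n}m\Big).$$

The edges joining distance $r$ to distance $r+1$ from follower 1 form disjoint cuts of size $\lesssim\min(r+1,m)$. The Nash-Williams inequality gives $\max_iR_i\gtrsim n/m+\log m$. Together with Theorem 5, this yields the following orders for the worst follower as $n\to\infty$.

| Width $m$ | Optimal law | Lower bound for linear laws |
|---|---|---|
| $n$ | $1$ | $\log n$ |
| $\lceil\log n\rceil$ | $1$ | $n/\log n$ |
| $\lceil\sqrt{\log n}\rceil$ | $\sqrt{\log n}/\log\log n$ | $n/\sqrt{\log n}$ |

The optimal coefficient is bounded exactly when $m$ is at least a constant multiple of $\log n$. For linear laws it is unbounded at every width.

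## V. Conclusion

The cost of noisy output communication has been related to the percolation exponent $\kappa$ of an undirected network with one informed follower. Every admissible law has a worst error coefficient of order at least $\kappa/\log(1+\kappa)$. For bounded degree, signalling compensators attain this order on average, and for every follower if the graph is vertex-transitive or $\kappa\ge\log\log N$. In the remaining cases, the upper bound has $\kappa+\log\log N$ in place of $\kappa$. Whether a different law removes this term remains open.

## References

[1] G. Li and L. Wang, "Adaptive output consensus of heterogeneous nonlinear multi-agent systems: A distributed dynamic compensator approach," arXiv preprint, Dec. 2019.

[2] L. Zhu, Z. Chen, and R. H. Middleton, "A general framework for robust output synchronization of heterogeneous nonlinear networked systems," *IEEE Trans. Autom. Control*, vol. 61, 2016.

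[3] M. Huang and J. H. Manton, "Coordination and consensus of networked agents with noisy measurements: Stochastic algorithms and asymptotic behavior," *SIAM J. Control Optim.*, vol. 48, 2009.

[4] T. Li and J.-F. Zhang, "Mean square average-consensus under measurement noises and fixed topologies: Necessary and sufficient conditions," *Automatica*, vol. 45, 2009.

[5] P. Barooah and J. P. Hespanha, "Estimation on graphs from relative measurements," *IEEE Control Syst. Mag.*, vol. 27, 2007.

[6] B. Bamieh, M. R. Jovanović, P. Mitra, and S. Patterson, "Coherence in large-scale networks: Dimension-dependent limitations of local feedback," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[7] E. Tegling, P. Mitra, H. Sandberg, and B. Bamieh, "On fundamental limitations of dynamic feedback control in regular large-scale networks," arXiv:1710.02880.

[8] H. S. Witsenhausen, "A counterexample in stochastic optimum control," *SIAM J. Control*, vol. 6, 1968.

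[9] G. Chen and D. Gündüz, "The control plant as a communication channel: Implicit communication for decentralized LQG control," arXiv:2605.01903.

[10] Y. Polyanskiy and Y. Wu, "Dissipation of information in channels with input constraints," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[11] E. Domanovitz, A. Khina, T. Philosof, and Y. Kochman, "Information velocity of cascaded Gaussian channels with feedback," arXiv:2311.14223.

[12] M. Krstić, I. Kanellakopoulos, and P. Kokotović, *Nonlinear and Adaptive Control Design*. Wiley, 1995.

[13] L. J. Schulman, "Coding for interactive communication," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

[14] A. Sahai and S. Mitter, "The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link, Part I: Scalar systems," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[15] P. Easo, F. Severo, and V. Tassion, "Counting minimal cutsets and $p_c<1$," arXiv preprint, 2024.

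[16] N. Littlestone, "Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm," *Mach. Learn.*, vol. 2, 1988.

[17] M. Herbster, G. Lever, and M. Pontil, "Online prediction on large diameter graphs," in *Adv. Neural Inf. Process. Syst.*, 2008.

[18] Y.-H. Kim, A. Lapidoth, and T. Weissman, "Error exponents for the Gaussian channel with active noisy feedback," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[19] P. W. Jones, "Rectifiable sets and the traveling salesman problem," *Invent. Math.*, vol. 102, 1990.

[20] L. Guo, "Convergence and logarithm laws of self-tuning regulators," *Automatica*, vol. 31, 1995.
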